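# Sharp Limits to the Gain from Point Forecasts in Semiparametric Forecast Intervals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The semiparametric forecast intervals of Wu (2012) combine a point forecast with a kernel estimate of the conditional distribution of its error. This paper finds the most that the choice of point forecast can achieve for that estimator. The data are stationary and absolutely regular with a smooth conditional distribution, the kernel has compact support, and the bandwidth is nonrandom. The point forecast may be a root-$T$ parametric fit, or any nonrandom measurable function of the $d$ predictors, changing with the sample size $T$. There are four main results. (1) The integrated squared error has an asymptotic lower bound with a sharp constant, approached by oracle forecasts that make rare gross errors. (2) The rate $T^{-4/(d+4)}$ can be beaten at a point exactly when a Lévy–Khintchine equation holds there. (3) For predictors with positive density on $\mathbb R^d$ and $d\le2$, it can be beaten everywhere only in a location model. This is false for every $d\ge3$. (4) At the usual bandwidth order, the estimated length of a unique, nondegenerate minimum-length interval obeys a sharp stochastic lower bound.

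**KEY WORDS** interval forecasting; lower bounds; regression adjustment; infinite divisibility

## INTRODUCTION

A forecaster who needs an interval for $Y_{t+h}$ given $X_t$ often has a point forecast $g(X_t)$ already. Wu (2012) proposed smoothing the conditional distribution of its errors and adding the point forecast back. The choice of a smooth $g$ leaves the asymptotic variance unchanged but alters the bias, which vanishes when the errors are independent of the predictors. Wu left open a fuller description of how the advantage over nonparametric intervals depends on the point forecast. This paper asks how large that advantage can be.

The same adjustment has been studied in several settings. Hyndman et al. (1996) and Hansen (2004) subtracted an estimated mean before estimating a conditional density, and Beaumont et al. (2002) did so in approximate Bayesian computation. Blum (2010), the closest comparison of adjustments, derived the biases under no adjustment and under linear and quadratic adjustment, and found that they cannot be ranked in general. Veraverbeke et al. (2014) adjusted for scale as well. Freitas et al. (2026) decomposed the error of predictive distributions built around a fixed predictor. These papers analyze particular adjustments. I know of no earlier sharp bound over all location adjustments.

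Optimizing the known bias formula does not give such a bound. An irregular point forecast acts like noise added to the observations, and the right noise can cancel smoothing bias. The limiting effect of a small amount of noise is described by the Lévy–Khintchine formula. Noise can spread a distribution but cannot concentrate it, so part of the bias may be impossible to remove. Theorem 1 identifies that part under mixing and smoothness conditions, and Theorem 2 says when it is zero.

Two consequences stand out. The first is a converse to Wu's zero-bias result. With one or two predictors of everywhere positive density, the leading bias can be removed at every point only if the regression error is independent of the predictors. With three or more, I construct a model in which every smooth point forecast, including the true conditional mean, gives squared error of order at least $T^{-4/(d+4)}$. A single sequence of forecasts taking only the values $0$ and $-1$ gives $T^{-8/(d+8)}$ at almost every point.

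The second concerns familiar volatility models. With Gaussian errors and ARCH(1) variance, no point forecast covered here improves on the asymptotic risk of the conditional mean by as much as 3.1%. The 90% minimum-length interval is also biased toward excess length whichever of these forecasts is used.

The bounds concern the choice of point forecast in Wu's estimator. They are not minimax bounds over all estimators, and the forecasts that show sharpness depend on the true distribution.

The next section sets up the problem. The third section states the general results, the fourth gives examples, and the fifth concludes. All proofs are in the Appendix.

## FORECAST INTERVALS FROM ARBITRARY POINT FORECASTS

Let $H(y|x)$, $p(y|x)$, $\varphi(\omega|x)$ and $m(x)$ be the distribution function, density, characteristic function and mean of $Y_{t+h}$ given $X_t=x\in\mathbb R^d$. The point $x$ is fixed and often omitted. The gradient $\nabla$ and Laplacian $\Delta$ act on the predictors, and primes denote derivatives in the other argument. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

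### Estimation

Take a kernel $K$ with $\int uu^\top K=\mu_2I$ and $\int K^2=\mu_{02}$, and a bandwidth $b$. Put
$$U_t=(X_t-x)/b,\qquad n=Tb^d,\qquad \delta=\mu_2b^2/2 .$$
The weights $w_t$ of Hall et al. (1999) maximize $\sum\log w_t$ subject to $\sum w_t=1$ and $\sum w_tU_tK(U_t)=0$. Wu's estimator is
$$\hat H_g(y)=\frac{\sum_{t=1}^T w_tK(U_t)\,1\{Y_{t+h}-g(X_t)+g(x)\le y\}}{\sum_{t=1}^T w_tK(U_t)}.\tag{1}$$
It may be defined arbitrarily on the event, of vanishing probability, that (1) does not exist. A constant $g$ gives the fully nonparametric estimator. For a sequence of point forecasts $g_T$, the loss is
$$L_T=T^{4/(d+4)}\|\hat H_{g_T}-H\|^2 .$$
Integrated squared error is Wu's criterion. It is also twice the excess check loss of the forecast quantiles, integrated over all levels (see Gneiting and Ranjan, 2011).

### Attainable biases

If $g$ is twice continuously differentiable, the leading bias is $\delta B_g$, where
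$$B_g=\Delta H+2a\cdot\nabla p+|a|^2p'+cp,\qquad a=\nabla g(x),\quad c=\Delta g(x).\tag{2}$$
This is Wu's bias term written in terms of $H$.

Now add rare gross errors. Choose finitely many $s_j\in\mathbb R$ and $\rho_j\ge0$, and disjoint sets $A_j\subset\mathbb R^d\setminus\{0\}$ with $\int_{A_j}K=\rho_j\delta$. The forecast
$$g_T(x+z)=g(x+z)+\sum_j s_j1\{z/b\in A_j\}\tag{3}$$
will be shown to have leading bias $\delta B$, where
$$B=B_g+\sum_j\rho_j\{H(\cdot+s_j)-H\}.\tag{4}$$
Let $D(x)$ be the infimum of $\|B\|$ over all $a$, $c$ and finite lists $(s_j,\rho_j)$. With $V=\int H(1-H)\,dy$ and $f_X$ the density of $X_t$, define
$$R(x)=\Big(1+\frac d4\Big)\Big(\frac{\mu_{02}V}{f_X(x)}\Big)^{4/(d+4)}\Big(\frac{\mu_2^2D(x)^2}{d}\Big)^{d/(d+4)}.\tag{5}$$
This is the infimum over $k>0$ of $\mu_2^2k^4D^2/4+\mu_{02}V/(f_X(x)k^d)$. Write $R_g(x)$ for (5) with $\|B_g\|$ in place of $D(x)$.

## THEORETICAL PROPERTIES

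Let $\mathcal E=L^1(\mathbb R)\cap L^2(\mathbb R)$, normed by the sum of the two norms.

**Assumptions 1.** (Conditions on the data)

1. $\{Y_{t+h},X_t\}$ is strictly stationary and absolutely regular, with coefficients $\theta_j=O(j^{-2-\gamma})$ for some $\gamma>0$. The density $f_X$ is continuous and positive at $x$. The joint densities of $(X_s,X_t)$, $s\ne t$, have a common bound.
2. The map $z\mapsto H(\cdot|x+z)-H$ is twice continuously differentiable into $\mathcal E$ near $0$. The functions $H$, $p$ and $\nabla H$ are absolutely continuous in $y$, with derivatives $p$, $p'$ and $\nabla p$ in $\mathcal E$.
3. $E(|Y_{t+h}|^q\mid X_t=\cdot)$ is bounded near $x$ for some $q>1+2/\gamma$.

**Assumptions 2.** (Conditions on smoothing)

1. $K$ is a symmetric Lipschitz probability density with compact support.
2. $b$ is nonrandom, $b\to0$ and $Tb^d\to\infty$.

**Remarks 1.** (a) The dependence conditions are Wu's. Assumptions 1.2 and 1.3 allow integration over $y$. (b) Compact support excludes the Gaussian kernel, which Wu allows. On the other hand, no condition links $b$ to the mixing rate.

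**Theorem 1.** (Sharp bound over all point forecasts) *Let Assumptions 1 and 2 hold.*

*(a) For every sequence of nonrandom measurable functions $g_T$ and every $M>0$,*
$$\liminf_{T\to\infty}E\min(M,L_T)\ge R(x)-R(x)^2/M .$$

*(b) For every $\eta>0$ there are forecasts (3) with $g$ quadratic, and a bandwidth $b=kT^{-1/(d+4)}$, such that $\limsup E\min(M,L_T)\le R(x)+\eta$ for all $M$.*

*(c) If $g_T=g$ is fixed and twice continuously differentiable, and only the bandwidth is chosen, both bounds hold with $R_g(x)$ in place of $R(x)$.*

*(d) Part (a) also holds for data-dependent forecasts $\hat g_T$ such that, for some nonrandom $g_T$, $\sup|\hat g_T-g_T|=o_p(T^{-2/(d+4)})$ on a neighborhood of $x$.*

**Remarks 2.** (a) Truncation at $M$ is the usual way to discard events of vanishing probability. Letting $M\to\infty$ shows that $R(x)$ is the infimum of the asymptotic risk. If $\Delta H\ne0$, the best ratio to the nonparametric risk is $(D/\|\Delta H\|)^{2d/(d+4)}$.

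(b) Part (d) covers Wu's smooth models with root-$T$ consistent parameter estimates. Since (a) holds for every sequence, it is uniform in $g_T$. It therefore also covers any forecasting rule trained on independent data.

A *Lévy exponent* is a continuous function $\psi$ with $\psi(0)=0$ such that $e^{r\psi}$ is a characteristic function for every $r>0$.

**Theorem 2.** (When the rate can be improved) *Under Assumptions 1 and 2.1, the following are equivalent.*

*(a) $L_T\to0$ in probability for some nonrandom $g_T$ and some bandwidth satisfying Assumption 2.2.*

*(b) $D(x)=0$.*

*(c) There are $a\in\mathbb R^d$ and a Lévy exponent $\psi$ such that, for all $\omega$,*
$$\Delta\varphi-2i\omega\,a\cdot\nabla\varphi-\omega^2|a|^2\varphi+\psi(\omega)\varphi=0.\tag{6}$$

**Theorem 3.** (The role of dimension) *Let Assumption 2.1 hold.*

*(a) Let $d\le2$ and let Assumptions 1 hold at every $x\in\mathbb R^d$. If $Y_{t+h}-m(X_t)$ is independent of $X_t$, then $D\equiv0$. Otherwise $D>0$ on a nonempty open set.*

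*(b) For each $d\ge3$ there is an i.i.d. process satisfying Assumptions 1 everywhere for which $D\equiv0$, although $R_g(x)>0$ for every $x$ and every twice continuously differentiable $g$. Moreover, one sequence of forecasts and bandwidths, not depending on $x$, gives*
$$\|\hat H_{g_T}-H\|^2=O_p(T^{-8/(d+8)})\quad\text{for almost every }x.$$

**Remarks 3.** (a) The threshold is the one between recurrence and transience of Brownian motion, as in Brown's (1971) account of Stein's phenomenon. That harmonic regression functions have no leading local linear bias is noted by Tanaka (2026). Here (6) forces $|\varphi|^2$ to be subharmonic.

(b) Full support matters in part (a). With $\Phi$ the standard normal distribution function, the mixture $(1-x)\Phi(y)+x\Phi(y-1)$ has $\Delta H=0$ for $0<x<1$.

Turn now to minimum-length intervals. Fix $\alpha\in(0,1)$, and let $\hat\ell$ be the length of a shortest single interval with $\hat H_{g_T}$-probability at least $\alpha$.

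**Assumptions 3.** (Conditions on the shortest interval)

1. $H(y|\cdot)$ is twice continuously differentiable jointly in its arguments, with bounded conditional density, for predictors near $x$.
2. The shortest interval $[y_1,y_2]$ with $H$-probability $\alpha$ is unique. Its length is $\ell$, $p_\alpha\equiv p(y_1)=p(y_2)>0$, and $p'(y_1)>p'(y_2)$.

Write $[F]=F(y_2)-F(y_1)$ and
$$\Lambda=[\Delta H]-\frac{|[\nabla p]|^2}{[p']}.$$

**Theorem 4.** (Sharp bound on estimated length) *Let Assumptions 1–3 hold and $b=kT^{-1/(d+4)}$. Let $N_*$ be normal with mean $-\mu_2k^{(d+4)/2}\Lambda/2$ and variance $\mu_{02}\alpha(1-\alpha)/f_X(x)$. For all forecasts covered by Theorem 1(a) or (d), and all $z\in\mathbb R$,*
$$\limsup_{T\to\infty}P\{\sqrt n\,p_\alpha(\hat\ell-\ell)\le z\}\le P(N_*\le z).$$
*For a linear forecast with slope $-[\nabla p]/[p']$, the statistic converges in distribution to $N_*$.*

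**Remarks 4.** (a) The proof identifies $\Lambda$ as the Laplacian, in the second-order Taylor sense, of Lévy's concentration function $\sup_yP(y\le Y_{t+h}\le y+\ell\mid X_t=\cdot)$. (b) When $\Lambda<0$, every such forecast leaves an upward bias in length of the same order as the standard error.

## EXAMPLES

### A location–scale model (Model 1)

Let $Y_{t+h}=m(X_t)+\sigma(X_t)Z_t$, where $m$ and $\sigma>0$ are twice continuously differentiable. The error $Z_t$ has mean zero and is independent of $X_t$. Its density is smooth, and the density and all its derivatives decay faster than any power. Assumptions 1.2 and 1.3 then hold.

A law with characteristic function $\chi$ is *self-decomposable* if, for each $c\in(0,1)$, $\chi(\omega)$ equals $\chi(c\omega)$ times a characteristic function.

**Theorem 5.** (Location–scale models) *Consider Model 1 under Assumptions 1.1 and 2.1.*

*(a) $D(x)=0$ if and only if $\nabla\sigma(x)=0$ and one of the following holds: $\Delta\sigma(x)=0$; or $\Delta\sigma(x)<0$ and $Z_t$ is self-decomposable.*

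*(b) If $Z_t$ is standard normal and $v=\sigma^2$, then*
$$D(x)^2=\frac1{16\sqrt\pi\,\sigma^3}\left\{\frac{3|\nabla v|^4}{8v^2}+\Big(\Delta v-\frac{3|\nabla v|^2}{4v}\Big)_+^2\right\}.\tag{7}$$
*Removing the positive part gives $\|B_m\|^2$. Hence the conditional mean attains $R(x)$ if and only if $\Delta\sqrt\sigma(x)\ge0$.*

At a nondegenerate peak of volatility, some point forecast thus improves the rate for normal or logistic errors. None does so for the finite normal mixture in Wu's first simulation, which is not infinitely divisible. At a nondegenerate trough, none does so for any error law in Model 1.

For ARCH(1) variance with normal errors, take $d=1$ and $v=c_0+c_1x^2$ with $c_0,c_1>0$. Then $w\equiv|\nabla v|^2/v<4c_1$, so $\Delta v-3w/4>-w/4$. Equation (7) gives $D^2\ge\frac67\|B_m\|^2$, and so
$$R(x)/R_m(x)\ge(6/7)^{1/5}>0.969\quad\text{for every }x.$$
With normal errors the concentration function is $2\Phi(\ell/2\sigma)-1$. Writing $z_\alpha=\Phi^{-1}((1+\alpha)/2)$,
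$$\Lambda=-2z_\alpha\Phi'(z_\alpha)\{\Delta\sigma/\sigma+(z_\alpha^2-2)|\nabla\sigma|^2/\sigma^2\}.$$
For ARCH(1) variance and $\alpha=0.9$, this is negative at every $x$.

### A Poisson mixture model (Model 2)

This is the example for Theorem 3(b). Let $d\ge3$ and $\nu(x)=\nu_0e^{-|x|^2}$, with $\nu_0>0$ small. Let $W$ be a Brownian motion in $\mathbb R^d$ with generator $\Delta$, started at $0$, and put
$$A_x=\int_0^\infty\nu(x+W_r)\,dr .$$
The observations are i.i.d. with $X_t\sim N(0,I)$. Given $X_t=x$, let $Y_{t+h}=Z+N$. Here $N$ is Poisson with random mean $A_x$, and $Z$ is an independent standard normal variable.

For $2^i\le T<2^{i+1}$ take $b=2^{-i/(d+8)}$. The point forecast is
$$g_T=-1_{E_b},\qquad E_b=\{x:\text{the fractional part of }x_1/b^5\text{ is below }\delta\nu(x)\}.\tag{8}$$
It is zero except on thin slabs of total probability $O(b^2)$. On average, smoothing moves a little mass from each mixture component to the one below it. The errors of (8) move that mass back.

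## CONCLUSION

For Wu's estimator, under the stated conditions, no point forecast does asymptotically better than quadratics with rare gross errors. The conditional mean need not be the best choice, and from dimension three it can lose a power of $T$ at almost every point. Under Gaussian ARCH(1) variance it is within 3.1% of the best. Data-driven bandwidths and adjustments for scale are outside these bounds and are natural next cases.

## APPENDIX

Below, $C$ and $c_*$ are positive constants that do not depend on $T$, and $f=f_X(x)$. Let $\tau(s)=\max(-1,\min(1,s))$. For a finite signed measure $e$, $\langle F,e\rangle$ means $\int F\,de$.

### Proof of Theorem 1

Three lemmas are stated first and proved afterwards.

**Lemma 1.** *Let $\zeta_t$ be a function of $(Y_{t+h},X_t)$, possibly changing with $T$, with $|\zeta_t|\le CK(U_t)$. Uniformly over sets $I$ of time indices,*
$$\operatorname{var}\sum_{t\in I}\zeta_t=|I|\{E\zeta_1^2+O(b^{d+d\gamma/(2+\gamma)})\}.$$
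*If $b^{-d}E\zeta_1^2\to\sigma_0^2$, then $n^{-1/2}\sum_{t\le T}(\zeta_t-E\zeta_t)\to N(0,\sigma_0^2)$ in distribution.*

**Lemma 2.** *There are nonrandom densities $\kappa_b=K\{1+o(1)\}$, uniformly in $u$, with $\int u\kappa_b=0$ and the following properties. Let $U\sim\kappa_b$ and define*
$$S=g_T(x+bU)-g_T(x),\qquad \bar\tau^2=E\tau(S)^2,$$
$$\bar H=EH(\cdot+S\,|\,x+bU),\qquad G_T=\sqrt n(\hat H_{g_T}-\bar H).$$

*(a) $\langle G_T,e\rangle=O_p(1)$ for every finite signed measure $e$.*

*(b) If $\bar\tau\to0$, these variables converge jointly in distribution to $\langle G,e\rangle$. Here $G$ is a centered Gaussian process with covariance $\mu_{02}\{H(y\wedge\tilde y)-H(y)H(\tilde y)\}/f$.*

*(c) If also $|S|\le C$, then $G_T=G_T^0+o_p(1)$ in $L^2$, where $EG_T^0=0$ and $E\|G_T^0\|^2\to\mu_{02}V/f$.*

Put $B_T=(\bar H-H)/\delta$. For $s\in[-\infty,\infty]$ define
$$J_s=\frac{H(\cdot+s)-H-\tau(s)p}{\tau(s)^2},\qquad J_0=p'/2 .$$
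Let $\mathcal B$ be the set of functions
$$B=\Delta H+2a\cdot\nabla p+|a|^2p'+cp+\int J_s\,\rho(ds),\tag{9}$$
where $a\in\mathbb R^d$, $c\in\mathbb R$, and $\rho$ is a finite positive measure on $[-\infty,\infty]$. Each such $B$ lies in $L^2+L^\infty$.

**Lemma 3.** *(a) $\langle\bar H-H,p'\rangle\ge c_*\bar\tau^2-Cb^2$.*

*(b) Every subsequence has a further subsequence along which one of two things happens. Either $|\langle B_T,e\rangle|\to\infty$ for some $e\in\mathcal E$, or there is $B\in\mathcal B$ with $\langle B_T,e\rangle\to\langle B,e\rangle$ for all $e\in\mathcal E$.*

*(c) Every $B\in\mathcal B$ has $\|B\|\ge D$. If $\|B\|<\infty$, then $\rho$ has no mass at $\pm\infty$.*

*(d) For the forecasts (3), $B_T$ converges in $L^2$ to (4).*

For part (a) of the theorem, assume $D>0$, since otherwise there is nothing to prove. Put $k_T=bT^{1/(d+4)}$, so that
$$T^{2/(d+4)}(\hat H_{g_T}-H)=\tfrac12\mu_2k_T^2B_T+k_T^{-d/2}G_T.\tag{10}$$
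Choose a subsequence that realizes the lower limit, along which $\bar\tau$ converges, $k_T\to k\in[0,\infty]$, and one alternative of Lemma 3(b) holds.

If $\lim\bar\tau>0$, Lemmas 2(a) and 3(a) give $L_T\to\infty$ in probability. Suppose then that $\bar\tau\to0$. The same divergence occurs in three further cases.

- If $k=0$, the event $L_T\le M$ confines $\langle G_T,p\rangle$ to a nonrandom interval of length $O(k_T^{d/2})$. This variable has a nondegenerate normal limit, so the probability of the event tends to zero.
- If $k>0$ and the first alternative holds, pair (10) with that $e$.
- If $k=\infty$ and the second alternative holds, then $B\ne0$ by Lemma 3(c). Pair (10) with any $e$ for which $\langle B,e\rangle\ne0$.

In all these cases $E\min(M,L_T)\to M\ge R-R^2/M$.

There remains $0<k<\infty$ with the second alternative. Let $P_j$ be the projection onto step functions on $[-j,j]$ with mesh $2^{-j}$. The squared norm of the projection of (10) is at most $L_T$, and it converges in distribution to
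$$Q_j=\|\tfrac12\mu_2k^2P_jB+k^{-d/2}P_jG\|^2 .$$
As $j\to\infty$, $EQ_j$ increases to $\mu_2^2k^4\|B\|^2/4+\mu_{02}V/(fk^d)\ge R$. Fix $0<r<R$, choose $j$ with $EQ_j\ge r$, and put $Q=rQ_j/EQ_j\le Q_j$. As the squared norm of a Gaussian vector, $Q$ satisfies $EQ^2\le3(EQ)^2$. Since $\min(M,Q)\ge Q-Q^2/(4M)$, the lower limit is at least $r-r^2/M$. Let $r\uparrow R$.

For (b), the forecasts (3) have bounded shifts and $\bar\tau=O(b)$. By (10) and Lemmas 2(c) and 3(d),
$$\limsup E\min(M,L_T)\le\mu_2^2k^4\|B\|^2/4+\mu_{02}V/(fk^d).$$
Choose $B$ and $k$ to bring this within $\eta$ of $R$. A quadratic $g$ realizes any $(a,c)$. The same arguments prove (c), because then $B_T\to B_g$.

For (d), write $\hat H=\hat H_{g_T}$ and $\eta=2\sup|\hat g_T-g_T|$. Both estimators at $y$ lie between $\hat H(y-\eta)$ and $\hat H(y+\eta)$. The square of a sum of $j$ nonnegative increments is at least the sum of their squares. Hence
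$$\begin{aligned}\|\hat H_{\hat g_T}-\hat H\|&\le\|\hat H(\cdot+2\eta)-\hat H\|\le j^{-1/2}\|\hat H(\cdot+2j\eta)-\hat H\|\\&\le2j^{-1/2}\|\hat H-H\|+2j^{1/2}\eta\|p\|.\end{aligned}$$
Letting $j\to\infty$ slowly shows that the two truncated losses differ by $o_p(1)$. □

### Proof of Lemma 1

This is a standard blocking argument; compare Bosq et al. (1999). Assumption 1.1 gives $|\operatorname{cov}(\zeta_0,\zeta_j)|\le C\min(b^{2d},\theta_j)$ and
$$\sum_{j\ge1}\min(u,\theta_j)\le Cu^{(1+\gamma)/(2+\gamma)}\qquad(u>0).\tag{11}$$
The variance formula follows.

Split the sample into blocks of length $l=\lfloor T^{1/3}/\log T\rfloor$, separated by gaps of length $l_0=\lfloor l/\log T\rfloor$. The gaps and the remainder contain $o(T)$ indices, so they are negligible by the variance formula. By absolute regularity, the joint law of the blocks is within $(T/l)\theta_{l_0}\to0$ in total variation of the law of independent blocks.

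It remains to check Lindeberg's condition. Let $N$ count the indices in a block with $K(U_t)>0$. The centered, scaled block sum is at most $C(N+lb^d)/\sqrt n$ in absolute value. If $b^d\ge T^{-1/3}$, this is $O(1/\log T)$. If $b^d<T^{-1/3}$, then for large $T$ it exceeds a fixed positive threshold only when $N\ge2$. The Lindeberg sum is then at most
$$C(T/l)\,EN(N-1)/n\le Clb^d\le C/\log T.\qquad\square$$

### Proof of Lemma 2

The weights are handled by the usual empirical likelihood expansion, as in Cai (2002), but around their population multiplier. Put $K_\lambda(u)=K(u)/\{1+\lambda\cdot uK(u)\}$. On a small fixed ball, the function
$$\lambda\mapsto\int\log\{1+\lambda\cdot uK(u)\}f_X(x+bu)\,du$$
is strongly concave, uniformly for small $b$. Its gradient at $0$ tends to zero, so it has a stationary point $\lambda_b\to0$. Write $\tilde K=K_{\lambda_b}$, and let $\kappa_b$ be proportional to $\tilde K(u)f_X(x+bu)$. Stationarity says that $\int u\kappa_b=0$.

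By Lemma 1, the sample version $n^{-1}\sum\log\{1+\lambda\cdot U_tK(U_t)\}$ is uniformly strongly concave with probability tending to one. Its gradient at $\lambda_b$ is $O_p(n^{-1/2})$. It therefore has a stationary point $\hat\lambda=\lambda_b+O_p(n^{-1/2})$. The numbers $T^{-1}\{1+\hat\lambda\cdot U_tK(U_t)\}^{-1}$ satisfy the constraints and Lagrange conditions, so they are the weights $w_t$.

Let $\tilde Y_t=Y_{t+h}-g_T(X_t)+g_T(x)$ and $\xi_t(y)=1\{\tilde Y_t\le y\}-\bar H(y)$. Expanding $K_{\hat\lambda}$ gives
$$\{f+o_p(1)\}G_T=\frac1{\sqrt n}\sum\tilde K(U_t)\xi_t-\sqrt n(\hat\lambda-\lambda_b)\cdot\frac1n\sum U_t\tilde K(U_t)^2\xi_t+r_T,\tag{12}$$
where $|r_T(y)|\le O_p(n^{-3/2})\sum K(U_t)|\xi_t(y)|$. The first sum has mean zero by the definition of $\bar H$. Since $\langle\xi_t,e\rangle$ is bounded, Lemma 1 gives (a).

Suppose $\bar\tau\to0$. Then $\bar H\to H$ uniformly, and $H(\cdot+S|x+bU)\to H$ uniformly in probability. The second average in (12), paired with $e$, therefore has vanishing mean and variance. Also $b^{-d}E\tilde K(U_t)^2\langle\xi_t,e\rangle^2\to f^2\operatorname{var}\langle G,e\rangle$. Lemma 1 and the Cramér–Wold device give (b).

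For (c), put $r(y)=(1+|y|)^{-q}$ and let $|w|\le CK$. Assumption 1.3 gives $E|w(U_t)\xi_t(y)|\le Cb^dr(y)$. The lag-$j$ covariance of $w(U_t)\xi_t(y)$ is thus at most $C\min(b^{2d},b^dr(y),\theta_j)$. By (11), these covariances sum to at most
$$C(b^{2d})^{1/(2+\gamma)}(b^dr(y))^{\gamma/(2+\gamma)}=Cb^dr(y)^{\gamma/(2+\gamma)}.$$
So $\operatorname{var}\{n^{-1/2}\sum w(U_t)\xi_t(y)\}\le Cr(y)^{\gamma/(2+\gamma)}$, which is integrable.

Take $G_T^0=f^{-1}n^{-1/2}\sum\tilde K(U_t)\xi_t$. Dominated convergence gives $E\|G_T^0\|^2\to\mu_{02}V/f$. The second average in (12) has mean $o(1)$ and fluctuation $O_p(n^{-1/2})$ in $L^2$. Finally $\|r_T\|=O_p(n^{-1/2})$, because $E(\|\xi_t\|\mid X_t)$ is bounded on the kernel window. □

### Proof of Lemma 3

Translation preserves the $L^2$ norm, so Taylor's expansion in the predictors is uniform in $S$. Using $EU=0$,
$$\begin{aligned}\bar H-H={}&E\{H(\cdot+S)-H\}+bE\,U\cdot\{\nabla H(\cdot+S)-\nabla H\}\\&+\tfrac12b^2E\,U^\top\nabla^2H(\cdot+S)U+o(b^2),\end{aligned}\tag{13}$$
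with the remainder in $L^2$.

(a) Integration by parts gives
$$\langle H(\cdot+s)-H,p'\rangle=\tfrac12\|p(\cdot+s)-p\|^2\ge2c_*\tau(s)^2 .$$
The inequality holds because the ratio to $\tau(s)^2$ extends to a positive continuous function on $[-\infty,\infty]$. The second term in (13) has norm at most $Cb\bar\tau$, and the rest is $O(b^2)$. Young's inequality gives (a).

(b) This adapts Khintchine's compactness argument for infinitely divisible limits. If $\bar\tau/b$ is unbounded, (a) gives the first alternative. Otherwise the quantities
$$\rho_T(ds)=\frac{\tau(s)^2P(S\in ds)}{\delta},\qquad a_T=\frac{E\,U\tau(S)}{\mu_2b}$$
are bounded. Pass to a subsequence along which $a_T\to a$ and $\rho_T\to\rho_\infty$ weakly on $[-\infty,\infty]$.

Divide (13) by $\delta$. The first term becomes $c_Tp+\int J_s\,d\rho_T$, where $c_T=E\tau(S)/\delta$. For $e\in\mathcal E$, the map $s\mapsto\langle J_s,e\rangle$ is continuous on $[-\infty,\infty]$, so the integral converges when paired with $e$. For every $\eta>0$,
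$$\|\nabla H(\cdot+s)-\nabla H-\tau(s)\nabla p\|\le\eta|\tau(s)|+C_\eta\tau(s)^2,$$
so the second term tends to $2a\cdot\nabla p$. The third tends to $\Delta H$. If $c_T$ is unbounded, the first alternative holds along a subsequence with $e=p$. Otherwise take $c_T\to c$.

It remains to produce the term $|a|^2p'$. For fixed $\eta>0$, $P(|S|>\eta)=O(b^2)$, so this event contributes $O(b)$ to $a_T$. Apply the Cauchy–Schwarz inequality on its complement, to the component of $U$ in the direction of $a$. This gives $|a|^2\le\rho_\infty([-\eta,\eta])/2$. Hence $\rho_\infty$ has mass at least $2|a|^2$ at zero. Removing that much mass defines $\rho$ and gives (9).

(c) Assume $\|B\|<\infty$. For $L\ge1$ put
$$F_L^+=\int_{s>L}\{H(\cdot+s)-H\}\,d\rho,\qquad F_L^-=\int_{s<-L}\{H-H(\cdot+s)\}\,d\rho .$$
Then $0\le F_L^+\le C(1-H)$, $0\le F_L^-\le CH$, and $F_1^+-F_1^-\in L^2$. Since $H$ has a finite mean, $F_1^+\in L^2(0,\infty)$ and $F_1^-\in L^2(-\infty,0)$. Hence both are in $L^2(\mathbb R)$.

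Their limits at $-\infty$ and $+\infty$, respectively, are $\rho\{\infty\}$ and $\rho\{-\infty\}$, which must therefore vanish. Dominated convergence now gives $\|F_L^\pm\|\to0$. On $[-L,L]$ the map $s\mapsto J_s$ is continuous into $L^2$, so $\rho$ can be approximated there by finitely many atoms away from zero. Thus $B$ is an $L^2$ limit of functions (4), and $\|B\|\ge D$.

(d) Assumption 1.2 gives, in $L^2$,
$$H(\cdot+s|x+z)-H=sp+z\cdot\nabla H+\tfrac12s^2p'+s\,z\cdot\nabla p+\tfrac12z^\top\nabla^2H\,z+o(s^2+|z|^2).$$
Substitute $z=bU$ and $s=g(x+bU)-g(x)$. The expectation is $\delta B_g+o(\delta)$. The event $U\in A_j$ has probability $\rho_j\delta\{1+o(1)\}$. On it, the extra shift changes the integrand by $H(\cdot+s_j)-H+o(1)$. □

### Proof of Theorem 2

Theorem 1(a) shows that (a) implies (b). Theorem 1(b) and a diagonal choice give the converse.

Next, $D=0$ if and only if $0\in\mathcal B$. One direction is Lemma 3(c). For the other, if $D=0$, Lemma 3(d) and a diagonal choice give forecasts with $B_T\to0$, and Lemma 3(b) applies. By Lemma 3(c), only measures $\rho$ on $\mathbb R$ need be considered.

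For such $\rho$, the function (9) is the sum of an $L^2$ function and a function vanishing at $\pm\infty$. It is therefore zero exactly when its distributional derivative is zero. Note that
$$\varphi(\omega|x+z)-\varphi(\omega|x)=-i\omega\int e^{i\omega y}\{H(y|x+z)-H(y)\}\,dy,\tag{14}$$
which may be differentiated twice in $z$ by Assumption 1.2. The Fourier transform of $B'$ is consequently the left side of (6), with
$$\psi(\omega)=-i\omega c+\int\frac{e^{-i\omega s}-1+i\omega\tau(s)}{\tau(s)^2}\,\rho(ds).$$
The integrand is $-\omega^2/2$ at $s=0$. The Lévy–Khintchine theorem (Sato, 1999, Section 8) states that these functions are exactly the Lévy exponents. □

### Proof of Theorem 3

(a) By Assumption 1.2 and (14), $m$ and $\varphi(\omega|\cdot)$ are twice continuously differentiable. Under independence, $\bar H=H$ for $g=m$, so $B_m=0$ and $D\equiv0$.

Conversely, suppose that $D=0$ on a dense set. At each point of that set, (6) gives
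$$\Delta|\varphi|^2=2\operatorname{Re}(\bar\varphi\,\Delta\varphi)+2|\nabla\varphi|^2=2|\nabla\varphi-i\omega a\varphi|^2-2|\varphi|^2\operatorname{Re}\psi.\tag{15}$$
This is the computation behind Kato's (1972) inequality. Both terms on the right are nonnegative, since $\operatorname{Re}\psi\le0$. By continuity, $|\varphi(\omega|\cdot)|^2$ is subharmonic on $\mathbb R^d$. A bounded subharmonic function on $\mathbb R$ or $\mathbb R^2$ is constant.

Equation (15) now gives $\nabla\varphi=i\omega a\varphi$ on the dense set. Dividing by $i\omega$ and letting $\omega\to0$ identifies $a=\nabla m$, by (14). Thus $\nabla(e^{-i\omega m}\varphi)=0$ on a dense set, and hence everywhere. The conditional law of $Y_{t+h}-m(X_t)$ does not depend on $X_t$.

(b) *The model.* Let $\mathcal Ku$ be the Newtonian potential of $\nu u$, so that $-\Delta\mathcal Ku=\nu u$. Since $d\ge3$, $\nu_0$ can be chosen so that $\sup\mathcal K1\le1/4$. Kac's moment formula states that $EA_x^k=k!\,\mathcal K^k1(x)$ (Fitzsimmons and Pitman, 1999). With $\pi_j(x)=P(N=j|X_t=x)$ and complex $|\zeta|\le2$, it follows that
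$$u_\zeta(x)\equiv\sum_j\pi_j(x)\zeta^j=Ee^{(\zeta-1)A_x}=\sum_k(\zeta-1)^k\mathcal K^k1(x).$$
Thus $|u_\zeta|\le4$ and $\Delta u_\zeta=(1-\zeta)\nu u_\zeta$.

Interior elliptic estimates bound each $x$-derivative of $u_\zeta$, uniformly in $x$ and $\zeta$. By Cauchy's estimate, each derivative of $\pi_j$ is $O(2^{-j})$. Therefore $H(y|x)=\sum_j\pi_j(x)\Phi(y-j)$ satisfies Assumptions 1 everywhere, with bounded $\mathcal E$-valued derivatives of every positive order. Comparing coefficients gives $\Delta\pi_j=\nu(\pi_j-\pi_{j-1})$, with $\pi_{-1}=0$. That is,
$$\Delta H+\nu\{H(\cdot-1)-H\}=0\quad\text{at every }x.\tag{16}$$
So $D\equiv0$.

*Smooth forecasts.* Here $\varphi=e^{-\omega^2/2}u$ with $u=u_{e^{i\omega}}(x)$. If $B_g=0$, then (6) holds with $\psi=-i\omega c$:
$$\nu(x)(1-e^{i\omega})u-i\omega(2a\cdot\nabla u+cu)-\omega^2|a|^2u=0.$$
Fix a small $\omega_0\ne0$ at which $u\ne0$. Along $\omega\in\omega_0+2\pi\mathbb Z$, the left side is a polynomial in $\omega$ with fixed coefficients and a nonzero constant term. It cannot have infinitely many roots. Hence $R_g(x)>0$.

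*The forecast (8).* Since $P(X_t\in E_b)=O(b^2)$ and $b$ runs through a geometric sequence, almost every $x$ lies in only finitely many $E_b$. Fix such an $x$ and take $T$ large. Then $S=-1_{E_b}(x+bU)$, and
$$\bar H=\int\kappa_b(u)\big[H(\cdot|x+bu)+1_{E_b}(x+bu)\{H(\cdot-1|x+bu)-H(\cdot|x+bu)\}\big]\,du.$$
The factor multiplying the indicator is compactly supported and Lipschitz in $u$ as an $L^2$-valued function, uniformly in $b$. Cut each line in the $u_1$ direction into the periods of the fractional part in (8), which have length $b^4$. On each period, $1_{E_b}-\delta\nu$ has average $O(b^5)$. Replacing $1_{E_b}$ by $\delta\nu$ therefore costs $O(b^4)$ in $L^2$. By (16),
$$\bar H=\int\kappa_b(u)\,(H-\delta\Delta H)(\cdot|x+bu)\,du+O(b^4).$$

As $f_X$ is smooth, $\lambda_b=O(b)$, and $\kappa_b/K$ equals one plus an odd function of size $O(b)$ plus $O(b^2)$. So $\kappa_b$ has mean zero, second moments $\mu_2I+O(b^2)$ and third moments $O(b)$. Taylor's expansion gives
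$$\bar H=H+\delta\Delta H-\delta\Delta H+O(b^4).$$
By Lemma 2(c), the squared error is $O_p(b^8+n^{-1})=O_p(T^{-8/(d+8)})$. □

### Proof of Theorem 4

The idea is Lévy's observation that mixing translates cannot increase a concentration function. One more lemma is needed.

**Lemma 4.** *Under the conditions of Theorem 4, for nonrandom $g_T$, $\sup_y|G_T(y)|=O_p(\log T)$. The oscillation of $G_T$ on any nonrandom interval of length $O(\sqrt b)$ is $o_p(1)$.*

Replacing $\hat g_T$ by $g_T$ changes $\hat\ell$ by $o_p(n^{-1/2})$, so let $g_T$ be nonrandom. Put $\ell_T=\ell+z/(p_\alpha\sqrt n)$, and note that $n^{-1/2}$ is of order $b^2$. Let $\Pi(s,u)$ be the probability of $[y_1+s,\,y_1+s+\ell_T]$ under $H(\cdot|x+bu)$. As $b,s\to0$, uniformly for $u$ in the support of $K$,
$$\begin{aligned}\Pi(s,u)={}&\alpha+\frac z{\sqrt n}+bu\cdot[\nabla H]+\tfrac12b^2u^\top[\nabla^2H]u\\&+bs\,u\cdot[\nabla p]+\tfrac12s^2[p']+o(b^2+s^2).\end{aligned}\tag{17}$$
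For $|s|$ bounded away from zero, uniqueness of the shortest interval keeps $\Pi$ below a constant smaller than $\alpha$ when $T$ is large.

The $\bar H$-probability of $[y,y+\ell_T]$ is $\bar\Pi(y)=E\Pi(y+S-y_1,U)$. Recall that $[p']<0$ and $EU=0$. Maximizing (17) over $s$ before averaging gives the first bound below. Retaining part of the negative quadratic term gives the second:
$$\sup_y\bar\Pi(y)\le\alpha+\frac z{\sqrt n}+\delta\Lambda+o(b^2),\qquad\bar\Pi(y)\le\alpha+Cb^2-c_*E\tau(y+S-y_1)^2.\tag{18}$$

Let $\mathcal Y_T=\{y:E\tau(y+S-y_1)^2\le b\}$. By (18) and Lemma 4, with probability tending to one, no interval $[y,y+\ell_T]$ with $y\notin\mathcal Y_T$ has estimated probability $\alpha$ or more. So it suffices to consider those $T$ for which $\mathcal Y_T$ is nonempty.

Changing $g_T$ at the single point $x$ almost surely translates the estimator and leaves $\hat\ell$ unchanged. One may therefore assume $y_1\in\mathcal Y_T$. Then $\bar\tau^2\le b$. Subadditivity of $|\tau|$ shows that $\mathcal Y_T$ lies within $2\sqrt b$ of $y_1$. Lemma 4 and (18) yield
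$$P(\hat\ell\le\ell_T)\le P\{z+\sqrt n\,\delta\Lambda+[G_T]+o_p(1)\ge0\}+o(1).$$
The right side tends to $P(N_*\le z)$ by Lemma 2(b).

For the stated linear forecast, $S$ maximizes the quadratic in (17). Then $\bar\Pi(y_1)$ attains the first bound in (18), and the interval $[y_1,y_1+\ell_T]$ gives the reverse inequality. □

### Proof of Lemma 4

Use (12), whose remainder is uniformly $O_p(n^{-1/2})$. Both $\bar H$ and the mean of the second average in (12) are bounded and uniformly Lipschitz in $y$. By Lemma 1, and after splitting weights into positive and negative parts, it suffices to treat
$$Z(y)=n^{-1/2}\sum_t\big\{w(U_t)1(\tilde Y_t\le y)-Ew(U_t)1(\tilde Y_t\le y)\big\},\qquad0\le w\le CK .$$
Partition an interval $I$ into intervals $I_i$. The vector $(w(U_t)1\{\tilde Y_t\in I_i\})_i$ has Euclidean norm at most $CK(U_t)$. By absolute regularity and the bound on joint densities, the trace of its lag-$j$ covariance is at most $C\min(b^{2d},\theta_j)$. By (11), the variances of the increments of $Z$ over the $I_i$ sum to at most $C\eta_T$, where
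$$\eta_T=\min(1,|I|)+b^{d\gamma/(2+\gamma)}.$$

Now use Rademacher–Menshov chaining. Divide $I$ into $2^J$ cells of equal expected weight, with $n\le2^J<2n$. An increment from the left end to a grid point is a sum of at most one dyadic block from each level. The largest squared increment therefore has expectation at most $C(J+1)^2\eta_T$. By monotonicity, points between grid points add $O(n^{-1/2})$. Since $b$ is a negative power of $T$, taking $I=\mathbb R$ and then $|I|=O(\sqrt b)$ proves both claims. □

### Proof of Theorem 5

Replacing $g$ by $g-m$ shows that $D$ does not depend on $m$. Adding a constant to the error only changes the location function, so it does not affect $D$ either. Take the location function to be zero.

(a) Suppose $D=0$ and fix an integer $k\ge1$. Translate the error $Z$ so that $E(Z-s)^{2k}$ is smallest at $s=0$, and take $a,\psi$ from (6). That equation makes $\psi$ smooth near zero. So a variable $\Xi_r$ with characteristic function $e^{r\psi}$, independent of $Z$, has all moments. Differentiating (6) $2k$ times at $\omega=0$ gives
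$$\Delta_zE\{\sigma(x+z)Z-a\cdot z\}^{2k}\Big|_{z=0}+\frac d{dr}E\{\sigma(x)Z+\Xi_r\}^{2k}\Big|_{r=0}=0.$$
The second term is nonnegative by the choice of origin. The expectation in the first term is at least $\sigma(x+z)^{2k}EZ^{2k}$, with equality at $z=0$. Hence $\Delta\sigma^{2k}\le0$ at $x$, that is,
$$\sigma\Delta\sigma+(2k-1)|\nabla\sigma|^2\le0 .$$
As $k$ is arbitrary, $\nabla\sigma=0$ and $\Delta\sigma\le0$.

When $\nabla\sigma=0$, one has $\nabla\varphi=0$ and $\Delta\varphi=(\Delta\sigma/\sigma)\,\omega\varphi'$. If $\Delta\sigma=0$, (6) holds trivially. If $\Delta\sigma<0$, it is solvable exactly when $\omega\varphi'=\psi\varphi$ for some Lévy exponent $\psi$. This is a known form of self-decomposability (compare Jurek and Vervaat, 1983), and a short proof follows.

Lévy exponents form a convex cone that is closed under continuous pointwise limits. If $\omega\varphi'=\psi\varphi$, then
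$$\varphi(\omega)=\varphi(c\omega)\exp\int_c^1\psi(r\omega)\,\frac{dr}r,$$
and the last factor is a characteristic function. Conversely, a self-decomposable law is infinitely divisible (Sato, 1999, Section 15), so $\varphi$ has no zeros. The functions $\{\varphi(\omega)/\varphi(c\omega)-1\}/(1-c)$ are then compound Poisson exponents, and they tend to $\omega\varphi'/\varphi$ as $c\uparrow1$.

(b) Put $e=p'''+\frac3{2v}p'$ and $\varrho=\Delta v-3|\nabla v|^2/(4v)$. The heat equation $\partial_vH=p'/2$ gives
$$\nabla p=\tfrac12\nabla v\,p'',\qquad B_m=\Delta H=\tfrac14|\nabla v|^2e+\tfrac12\varrho\,p'.$$
Gaussian integration gives $\langle e,p'\rangle=0$, $\|p'\|^2=1/(4\sqrt\pi\sigma^3)$ and $\|e\|^2=3/(8\sqrt\pi\sigma^7)$. This proves the formula for $\|B_m\|^2$.

Let $B^*=\frac14|\nabla v|^2e+\frac12\varrho_+p'$, whose squared norm is the right side of (7). It belongs to $\mathcal B$: give $\rho$ mass $\varrho_+-\varrho$ at zero. Hence $D\le\|B^*\|$.

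For the reverse inequality, $B^*$ is odd, so it is orthogonal to $p$ and $p''$. Also $\langle B_m,B^*\rangle=\|B^*\|^2$ and $\langle p',B^*\rangle\ge0$. With $r=s^2/(4v)$, the identity $\langle p,p(\cdot+s)\rangle=\|p\|^2\exp(-r)$ and integration by parts give
$$\langle H(\cdot+s)-H,p'\rangle=\|p\|^2\{1-\exp(-r)\}\ge0,$$
$$\langle H(\cdot+s)-H,e\rangle=v^{-1}\|p\|^2\{1-(1+r)\exp(-r)\}\ge0.$$
Every $B$ in (4) therefore has $\langle B,B^*\rangle\ge\|B^*\|^2$, so $\|B\|\ge\|B^*\|$. Finally, $\varrho=4v^{3/4}\Delta v^{1/4}$ has the sign of $\Delta\sqrt\sigma$. □
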